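# The Value of Age of Information in Correlated Spectrum Sharing: A Tight Square-Root-Log Law for Reversible Primary Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user (SU) shares $N$ channels with a primary user (PU) whose occupancy is driven by a known $n$-state Markov chain and may be arbitrarily correlated across channels. The SU wants to minimize its collision rate. Nam, Tripathi and Love proposed staying on a channel until a collision and then moving to the channel with the longest expected collision-free run, and they left its guarantees open. We show that this rule can lose an unbounded factor on three channels, and we repair it by reweighting the time-slots. When collisions reveal the PU state, the reweighted index attains the smallest collision rate $s$ among stay-until-collision policies.

Our main result is a converse for all causal policies, including those that use Age of Information (AoI) to move before a collision. Suppose the chain is reversible, its holding probabilities are bounded below, and a success returns only an ACK. Then every policy has collision rate $\Omega(s/\sqrt{\log (2n)})$. If a collision returns one of $m$ symbols, the rate is also $\Omega(s/\sqrt{\log(2m/s)})$. Neither factor involves a mixing time, and both are tight up to constants already for $m=1$. We also obtain $O(\sqrt{\log N})$-approximations from ACKs alone when the SU uses one channel against a single reversibly moving band that is wide or slow.

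## I. Introduction

Opportunistic spectrum access lets a secondary user transmit on channels that a primary user has left free. Often the SU learns about the PU mainly by colliding with it. After a collision its knowledge is fresh, and during the successes that follow, that knowledge ages.

Nam, Tripathi and Love [1] study this problem through the Age of Information. For independent two-state channels, their single-channel solution keeps transmitting until a collision. For correlated channels, such as a band that drifts across the spectrum, they keep this structure and rank channels by the expected number of packets before the next collision. Guarantees for that heuristic are the first open direction they list.

Two questions lie behind it. The first is which channel to choose after a collision. The second is whether the SU should wait for a collision at all. With correlated channels, it could instead follow a timetable and move as its information ages. The second question is harder because it compares one simple rule with every causal policy of a partially observed control problem.

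We answer both for collision-minimizing SUs whose collisions reveal the PU state, under a reversibility and holding assumption for the second. The right index is a weighted expected run length. The worst-case gain from AoI over that index is $\Theta(\sqrt{\log n})$. The converse also covers every weaker form of feedback, including ACKs alone.

**Related Work.** Zhao et al. [2] formulate access to correlated channels as a POMDP. The classical guarantees for myopic and index policies assume independent channels [3]–[5].

Choosing a channel after a collision resembles choosing a page to evict in Markov paging. Karlin, Phillips and Raghavan [6] showed that evicting the page with the largest expected hitting time can lose a factor linear in the cache size. Our three-channel example is in the same spirit. Constant-factor paging rules are given in [6]–[8]. In paging every replacement is charged, so an algorithm gains nothing by moving early. An SU moves for free.

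The closest results concern moving targets. The Pascal principle [9] says that a target among diffusing traps does best by staying still. Sousi and Winkler [10] prove a version for the lazy walk on a torus and show that it fails on some transitive graphs. Oliveira [11] and Oliveira and Peres [12] bound the time for which any deterministic trajectory can avoid a reversible chain. For chains with nonnegative spectrum, the probability of avoiding it for $t$ steps from stationarity is at most $(1-1/t_{\rm hit})^t$, where $t_{\rm hit}$ is the largest expected hitting time. Their operator-norm argument extends from single states to sets. However, it loses a factor $\log(1/\pi_{\min})$ when the timetable depends on the starting state, and its benchmark is a worst-case hitting time. We compare long-run rates for arbitrary sets and obtain the sharp factor $\sqrt{\log n}$.

One step of our proof bounds the speed of a distribution by its entropy production. This idea comes from thermodynamic uncertainty relations [13], [14], and is related to the analyticity of symmetric Markov semigroups [15]. We prove the weighted, killed, discrete-time version that we need.

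**Contributions.**

1. We give an index that is optimal among stay-until-collision policies when collisions reveal the PU state (Theorem 1). The unweighted index of [1] has no bounded approximation ratio (Proposition 1).
2. For reversible chains with holding probabilities bounded below, no causal policy improves on that optimum by more than $O(\sqrt{\min\{\log(2n),\log(2m/s)\}})$ (Theorem 2). This is the main result.
3. An ACK-only policy attains this gain on a family of examples (Theorem 3).
4. Under the same assumptions, we derive approximation guarantees when collisions do not reveal the state (Theorem 4).

**Organization.** Section II gives the model. Section III solves the problem without AoI, and Section IV determines what AoI can add. Section V treats limited feedback, and Section VI concludes. Full proofs are in the appendices.

## II. System Model

The PU state $(X_t)_{t\ge0}$ is a stationary irreducible Markov chain on a set $\Omega$ of $n$ states, with transition matrix $P$ and stationary law $\pi$. In state $x$ the PU occupies an arbitrary set $O(x)\subseteq[N]$. Logarithms are natural.

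**Assumption 1.** The SU knows $P$ and the sets $O(x)$.

**Assumption 2.** The chain is reversible, that is, $\pi(x)P(x,y)=\pi(y)P(y,x)$. Moreover, $P(x,x)\ge\delta>0$ for all $x$.

Assumption 1 holds throughout, and Assumption 2 is used only where stated. It covers lazy random walks of a band and lazy Metropolis dynamics of several interacting bands. No mixing time or lower bound on $\pi$ is assumed.

**Access and Collisions.** In slot $t\ge1$ the SU picks an action $A_t$, which is a set of at most $L\le N$ channels. Let
$$S_a=\{x:\ |a|=L,\ a\cap O(x)=\emptyset\}.$$
The slot is a *success* if $X_t\in S_{A_t}$. Otherwise we call it a *collision* and set $C_t=1$, with $C_t=0$ on a success. Idle and partly idle slots therefore count as collisions. We exclude the trivial case in which some $S_a$ equals $\Omega$.

**Feedback.** A success returns only an ACK. A collision returns one of $m\le\infty$ other symbols, which may be any function of the states and actions so far. *ACK-only feedback*, the model of [1], has $m\le2^L$, and $m=1$ when $L=1$. *State feedback* returns $X_t$ at each collision.

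A policy chooses $A_t$ from past feedback and an independent random seed. Its collision rate is
$$c=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,C_t.$$
All our upper bounds on $c$ also hold for the limit superior.

**Throughput.** The objective of [1] is the average of $r_t=(\text{delivered packets}-\gamma\cdot\text{collided packets})/L$. In every slot,
$$C_t/L\ \le\ 1-r_t\ \le\ (1+\gamma)C_t. \tag{1}$$
Thus each approximation ratio for $c$ gives one for the throughput loss, at the cost of a factor $(1+\gamma)L$.

> **Problem 1** (*Collision Minimization under Correlated Occupancy*). Find a causal policy whose collision rate is close to the infimum $c^*$ over all policies with the given feedback.

## III. Solving the Problem without Age

**Definition 1.** A policy is *persistent* if $A_{t+1}=A_t$ whenever slot $t$ is a success.

Under state feedback, let $\hat X$ be the last revealed state and $\Delta$ its age. A policy that acts on $\hat X$ alone is persistent. A policy that acts on $(\hat X,\Delta)$ need not be.

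Let $\tau_a=\min\{t\ge1:X_t\notin S_a\}$. Given a weight function $V$ on $\Omega$, define the index
$$W_a(x)=\mathbb E\Big[\sum_{t=0}^{\tau_a-1}V(X_t)\ \Big|\ X_0=x\Big]. \tag{2}$$
Constant weights give the ranking used in [1].

> **Theorem 1.** There is a weight function $V:\Omega\to[0,1]$ such that
> $$\max_a W_a(x)=1\quad\text{for every }x. \tag{3}$$
> Put $s=\sum_x\pi(x)V(x)>0$. Every persistent policy, with any feedback, has $c\ge s$. Under state feedback, choosing an action that maximizes $W_a(X_t)$ after each collision gives $c=s$.

*Proof.* A fixed-point argument produces $V$. Weight accumulates at rate $s$ whatever the SU does, and a run between two collisions collects expected weight at most one. Appendix A gives the full argument. ∎

Theorem 1 is a form of the average-cost optimality equation for the semi-Markov decision process observed at collisions. Hence $V$ can be computed by standard methods [16]. The rate $s$ is also the value of a linear program in $n$ variables:
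$$s=\max\Big\{\sum_x\pi(x)V'(x):\ V'\ge0,\ W'_a(x)\le1\text{ for all }a,x\Big\}, \tag{4}$$
where $W'$ is (2) with weights $V'$. From now on, we fix $V$ as in Theorem 1.

**Algorithm 1: Weighted Run-Length Index**

1. Start with any action that uses $L$ channels.
2. After a success, repeat the action.
3. After a collision in slot $t$, choose an action with $L$ channels that maximizes $\mathbb E[W_a(X_t)\mid\text{history}]$.

The weights cannot be dropped, even when every collision identifies the state.

**Proposition 1.** For each $\eta\in(0,1/4]$, there is an ACK-only instance with $N=n=3$ and $L=1$, satisfying Assumption 2 with $\delta=1/2$, on which the unweighted index policy has $c\ge c^*/(8\eta)$.

*Proof.* Two channels each have a long expected run because of a rare event, and the policy alternates between them. The calculation is in Appendix B. ∎

## IV. The Value of Age of Information

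We now compare $s$ with all causal policies.

> **Theorem 2.** Under Assumption 2, every policy satisfies
> $$c\ \ge\ \frac{s}{C_\delta\sqrt\Lambda},\qquad \Lambda=\min\Big\{\log(2n),\ \log\frac{2m}{s}\Big\}, \tag{5}$$
> where $C_\delta$ depends only on $\delta$. In particular, under state feedback Algorithm 1 is within a factor $C_\delta\sqrt{\log(2n)}$ of optimal.

The first term in $\Lambda$ is independent of the PU's time scales. The second is independent of the number of hidden states.

The proof cuts time into random epochs that carry expected weight $R$. Fix $R\ge2/\delta$ and put
$$K=V/R,\qquad \kappa=s/R,\qquad \nu=\pi K/\kappa,\qquad M=P-\operatorname{diag}(K).$$
An *epoch* is a path $X_1,\dots,X_\zeta$ with $X_1\sim\nu$. From state $x$, it moves to $y$ with probability $M(x,y)$ and ends with probability $K(x)$.

A *label* $Z$ is a finitely valued random variable that is conditionally independent of the path given $X_1$. It represents the SU's initial knowledge. A *timetable* is a family of actions $a(z,t)$. It *fails* if $X_t\notin S_{a(Z,t)}$ for some $t\le\zeta$. We write $H$ for Shannon entropy.

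**Lemma 1.** Under Assumption 2, suppose that $\Gamma\ge1$ and
$$\Gamma\ \ge\ H(X_\zeta\mid Z)-H(X_1\mid Z)+H(\zeta)-\mathbb E\log\zeta. \tag{6}$$
If some timetable fails with probability at most $\delta/8$, then $R\le C'_\delta\sqrt\Gamma$, where $C'_\delta$ depends only on $\delta$.

*Proof.* After a suitable weighting by age, the law of the PU state given $Z$ has entropy production $O(\Gamma)$. It can therefore travel a total distance of only $O(\sqrt\Gamma)$. An energy estimate turns this into a bound on the weight that a timetable can collect. The argument is in Appendix C. ∎

*Proof of Theorem 2.* A policy with $c<\delta s/(8R)$ yields a timetable that rarely fails, with $\Gamma=O(\Lambda+\log R)$. This contradicts Lemma 1 when $R$ is a large multiple of $\sqrt\Lambda$. Appendix D carries out the reduction. ∎

> **Theorem 3.** There is an absolute constant $c_0>0$ with the following property. For every sufficiently large power of two $n$, there is an instance with $L=1$ and $N\ge n$, satisfying Assumption 2 with $\delta=1/2$, on which an ACK-only policy has
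> $$c\le \frac{s}{c_0\sqrt{\log N}}.$$
> On this instance $\log(2/s)=O(\log n)$, and the occupancy vector determines the PU state. Under state feedback, a policy acting only on $(\hat X,\Delta)$ satisfies the same bound.

*Proof.* The PU walks on a hypercube, and channels are free on thin Hamming shells. The walk crosses any fixed shell quickly, but AoI predicts which shell it is in. The construction is in Appendix E. ∎

So the square root in (5) is sharp for both terms of $\Lambda$. Both parts of Assumption 2 are also needed.

- **Holding.** A PU that alternates deterministically between two channels is reversible. For $L=1$ it has $s=1/2$ and $c^*=0$.
- **Reversibility.** Let the PU occupy one channel on an $n$-cycle and advance with probability $1/2$ per slot, with $L=1$. Then $\mathbb E_x\tau_a\le2n$, so $s\ge1/(2n)$ by (4). An SU that stays opposite the PU's mean position survives for $\Omega(n^2)$ expected slots after each collision, by Kolmogorov's inequality. Here AoI gains a factor $\Omega(n)$.

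## V. Spectrum Access Policies with Limited Feedback

Theorem 2 applies to ACK-only feedback as it stands. Attaining a rate near $s$ requires some knowledge of the state after a collision.

**Definition 2.** The feedback has *ambiguity at most $d$* if, after each collision of an $L$-channel action, the SU can name $d$ actions such that one of them is certain to satisfy $W_a(X_t)=1$.

If $S_a\subseteq S_b$, then $W_a\le W_b$. So one can always take $d$ to be the number of maximal sets among the $S_a$, which is at most $\binom NL$. Two ACK-only cases give much smaller values.

- If the PU occupies one channel and that channel is its state, then $d=1$.
- Let $L=1$, and let the state be the position of one band of $B\ge N/2$ channels lying inside the spectrum. Every $S_{\{i\}}$ is contained in $S_{\{1\}}$ or $S_{\{N\}}$, so $d\le2$.

> **Theorem 4.** Suppose that Assumption 2 holds.
>
> (i) If the ambiguity is at most $d$, Algorithm 1 has $c\le ds\le C_\delta\,d\sqrt\Lambda\;c^*$.
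>
> (ii) Let $L=1$, and let the state be the set of positions of $k$ disjoint bands, each consisting of $B$ consecutive channels inside the spectrum. If $P(x,x)\ge1-1/(2N)$ for all $x$, an ACK-only policy has
> $$c\le2(k+1)s=O\big(k^{3/2}\sqrt{\log N}\big)\,c^*.$$

*Proof.* In (i), each run collects expected weight at least $1/d$. In (ii), the SU locates the bands by a sweep before applying the index. Both parts are proved in Appendix F. ∎

For one wide or slow band, this is an $O(\sqrt{\log N})$-approximation from ACKs alone, for every motion satisfying Assumption 2 with fixed $\delta$.

## VI. Conclusion

For reversible PUs with holding probabilities bounded below, moving before a collision reduces the collision rate by at most $O(\sqrt{\log n})$ relative to the best persistent policy with state feedback. This bound is tight. That persistent policy is the index policy of [1] with reweighted time-slots.

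Two questions remain. The first is whether $\log n$ in Theorem 2 can be replaced by $\log N$ when $L=1$. The second is how closely an efficient ACK-only policy can approach $c^*$ when the ambiguity is large, where Theorem 4(i) is weak.

## Appendix A. Proof of Theorem 1: The Weighted Index

Consider families $(\varphi_a)$ of functions $\Omega\to[0,1]$. The continuous map
$$\varphi_a\ \mapsto\ \mathbf 1_{S_a}\big(1+P\varphi_a-\max_bP\varphi_b\big)$$
sends this cube to itself, so it has a fixed point by Brouwer's theorem. For that fixed point, set $V=1-\max_bP\varphi_b$ and $W_a=V+P\varphi_a$. Then (3) holds and $\varphi_a=\mathbf 1_{S_a}W_a$. In particular,
$$0\le\varphi_a\le1,\qquad \varphi_a-P\varphi_a=V\ \text{ on }S_a. \tag{7}$$
Since $\tau_a<\infty$ almost surely, iterating $W_a=V+P(\mathbf 1_{S_a}W_a)$ gives (2). Hence $V\not\equiv0$ and $s>0$.

For a persistent policy, let $\Phi_t=\varphi_{A_t}(X_t)$. The Markov property gives
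$$\mathbb E\Phi_{t+1}=\mathbb E\,W_{A_{t+1}}(X_t)-s.$$
On a success $W_{A_{t+1}}(X_t)=\Phi_t$, and on a collision $\Phi_t=0$. Summing over $t$ yields
$$\Big|\sum_{t=1}^T\mathbb E\big[C_tW_{A_{t+1}}(X_t)\big]-sT\Big|\le1. \tag{8}$$
Because $W\le1$, we get $c\ge s$. Equality holds for the index policy with state feedback.

The derivation of (8) applies to any $V'$ feasible in (4), with $\varphi'_a=\mathbf 1_{S_a}W'_a$. Applying it to the index policy gives $\sum_x\pi(x)V'(x)\le s$. Since $V$ is feasible, (4) follows.

Finally, write $V=s+b-Pb$, which is possible because $V-s$ has mean zero. Optional stopping gives $W_a(x)=\mathbb E_x[s\tau_a+b(x)-b(X_{\tau_a})]$. Thus (3) is the optimality equation
$$b(x)=\min_a\mathbb E_x[1-s\tau_a+b(X_{\tau_a})].$$
Any solution $b$ gives nonnegative weights, since $V(x)=1-P(\mathbf 1_{S_a}W_a)(x)\ge0$ for a maximizing action $a$. ∎

## Appendix B. Proof of Proposition 1: The Unweighted Index

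Let the PU occupy channel $X_t\in\{1,2,3\}$, with
$$P(1,2)=P(2,1)=\tfrac14,\quad P(1,3)=P(2,3)=\eta,\quad P(3,1)=P(3,2)=\eta^2,$$
and the remaining mass on the diagonal. The chain is reversible with $\pi\propto(\eta,\eta,1)$.

Let $T_{ij}$ be the expected first positive time at $j$ when starting from $i$. First-step equations and the identity $T_{ii}=1/\pi(i)$ give
$$T_{12}=\frac2\eta,\quad T_{13}=\frac1\eta,\quad T_{11}=\frac1\eta+2,\quad T_{31}=\frac1{2\eta^2}+\frac1\eta,\quad T_{33}=1+2\eta.$$
The other values follow by exchanging states 1 and 2.

After a collision on channel $i$, the unweighted index of channel $j$ is $T_{ij}-1$. The policy therefore ends up alternating between channels 1 and 2, at collision rate $\eta/2$. Alternating between channels 1 and 3 has rate $2/(T_{13}+T_{31})\le4\eta^2$. ∎

## Appendix C. Proof of Lemma 1: Limits of a Timetable

### Notation

Here $\lesssim$ hides constants that depend only on $\delta$. Functions may depend on $(z,x)$, and $M$ acts on the state variable. We write
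$$\langle f\rangle=\sum_{z,x}\pi(x)f(z,x),\qquad \sum_e=\sum_{z,x,y},\qquad \nabla f=f(z,x)-f(z,y).$$
The matrix $Q(x,y)=\pi(x)M(x,y)$ is symmetric, and $M(x,x)\ge\delta/2$. The epoch length has an exponential tail, which ensures that all series below converge.

Let
$$v_t(z,x)=\mathbb P(Z=z,\ \zeta\ge t,\ X_t=x)/\pi(x).$$
Define $u_t$ in the same way, with the added requirement that the timetable has not failed in slots $1,\dots,t$. Reversibility gives
$$v_{t+1}=Mv_t,\qquad u_{t+1}=\mathbf 1_{S_{a(z,t+1)}}Mu_t,\qquad v_t\le(2/\delta)v_{t+1}. \tag{9}$$

Let $g_t=M^{t-1}K$, so that $g_t(x)$ is the probability that an epoch started at $x$ has length $t$. Then $\sum_tg_t=1$ and $\sum_zv_t=g_t/\kappa$. The joint law of $(Z,\zeta,X_\zeta)$ is $\pi v_tK$. Consequently $X_\zeta\sim\nu$ and $\mathbb P(\zeta=t\mid X_\zeta=x)=g_t(x)$.

Define
$$h_t(x)=\sum_{r\ge1}\frac{g_r(x)}{t+r-1},\qquad \omega_t=th_t\in(0,1].$$
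Thus $h_t(x)$ is the expectation of $1/\zeta$ for an epoch at $x$ in its $t$-th slot. The weight $\omega_t$ discounts the beginning of an epoch, whatever its time scale. Directly from the definition,
$$h_t=Mh_{t+1}+K/t,\qquad h_{t+1}\le h_t\le(1+1/t)h_{t+1}. \tag{10}$$

Let $U$ be uniform on $\{1,\dots,\zeta\}$ given the label and path. The joint law of $(Z,U,X_U)$ is $\pi v_th_t$. With $\mu_t=\langle v_th_t\rangle$, we have
$$\sum_t\mu_t=1,\qquad\sum_t\langle v_tK\rangle=1. \tag{11}$$

Finally, put $J_t(x,y)=Q(x,y)v_t(x)h_{t+1}(y)$. Let $J$ be either $J_t$ or $Q(x,y)v_t(x)$. By (10), each row sum of $J$ is at most $4/\delta$ times its diagonal entry. For any functions $f$ and $f'$, the bound $(\nabla f')^2\le2(f(x)-f'(y))^2+2(f(x)-f'(x))^2$ therefore gives
$$\sum_eJ\,(\nabla f')^2\ \lesssim\ \sum_eJ\,\big(f(x)-f'(y)\big)^2. \tag{12}$$

### Step 1: A cutoff with bounded energy

Let $\rho_t=u_t/v_t$, with $\rho_t=0$ where $v_t=0$, and put $\chi_t=\rho_t\omega_t$. Then $0\le\chi_t\le\omega_t$, and $\chi_t$ vanishes outside $S_{a(z,t)}$. Define
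$$\mathcal E(f)=\sum_t\sum_eQ\,v_t(x)(\nabla f_{t+1})^2.$$
We claim that
$$\mathcal E(\rho)+\mathcal E(\omega)+\mathcal E(\chi)\lesssim1. \tag{13}$$

By (9), $\rho_{t+1}Mu_t=v_{t+1}\rho_{t+1}^2$. Expanding the square gives
$$\sum_eQ\,v_t(x)\big(\rho_t(x)-\rho_{t+1}(y)\big)^2=\langle(1-K)v_t\rho_t^2\rangle-\langle v_{t+1}\rho_{t+1}^2\rangle.$$
The sum over $t$ is at most 1, so (12) bounds $\mathcal E(\rho)$.

Next, (10) and $M\mathbf 1+K=\mathbf 1$ give the variance bound
$$\sum_eQ\,v_t(x)\big(h_t(x)-h_{t+1}(y)\big)^2\le\langle v_{t+1}h_{t+1}^2\rangle-\langle v_th_t^2\rangle+\langle v_tK\rangle/t^2.$$
Multiply by $t^2$ and sum. The first two terms contribute at most 0, and the last contributes 1. Now (12) bounds $\mathcal E(\omega)$. Since $|\nabla\chi|\le|\nabla\rho|+|\nabla\omega|$, (13) follows.

The cutoff also retains a constant fraction of the weight. By symmetry in $t$ and $r$,
$$\mathbb E\,\omega_{\zeta+1}(X_\zeta)=\sum_x\nu(x)\sum_{t,r}g_t(x)g_r(x)\frac{t+1}{t+r}\ge\frac12.$$
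By (9) and the hypothesis on failure,
$$\mathbb E\big[1-\rho_{\zeta+1}(Z,X_\zeta)\big]\le\frac2\delta\sum_t\langle K(v_{t+1}-u_{t+1})\rangle\le\frac14.$$
Hence $\mathbb E\chi_{\zeta+1}(Z,X_\zeta)\ge1/4$. As $V=RK$,
$$\sum_t\langle v_t\chi_{t+1}^2V\rangle=R\,\mathbb E\big[\chi_{\zeta+1}(Z,X_\zeta)^2\big]\ge R/16. \tag{14}$$
The remaining steps bound the left side by a multiple of $\sqrt\Gamma$.

### Step 2: Entropy production

Let $F_t=\sum_e\big(\sqrt{J_t(x,y)}-\sqrt{J_t(y,x)}\big)^2$. We claim that
$$\sum_ttF_t\lesssim\Gamma. \tag{15}$$

Put $J'_t(x,y)=Q(x,y)h_t(x)v_{t+1}(y)$ and $D_t=\sum_e(\sqrt{J_t}-\sqrt{J'_t})^2$. Note that $J'_t>0$ wherever $J_t>0$. The total mass of $J_t$ is $\mu_{t+1}$. By (10), that of $J'_t$ is
$$\langle v_{t+1}Mh_t\rangle\le(1+3/t)\mu_{t+1}.$$

Let $\ell_t=\log(v_t/h_t)(Z,X_t)$ for $t\le\zeta$. We use the inequality $(\sqrt p-\sqrt q)^2\le p\log(p/q)-p+q$ and the identity
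$$J_t(x,y)=\mathbb E[\zeta^{-1};\,Z=z,\,\zeta>t,\,X_t=x,\,X_{t+1}=y].$$
Together with summation by parts, they give
$$\sum_ttD_t\le3+\mathbb E\Big[\frac1\zeta\sum_{t<\zeta}t(\ell_t-\ell_{t+1})\Big]=3+\mathbb E[\ell_U-\ell_\zeta].$$

The conditional law of $Z$ is $\kappa v_t/g_t$, whether we condition on $(U,X_U)=(t,x)$ or on $(\zeta,X_\zeta)=(t,x)$. Therefore
$$\mathbb E[\ell_U-\ell_\zeta]=H(Z\mid\zeta,X_\zeta)-H(Z\mid U,X_U)+\mathbb E\log\frac{g_U}{h_U}(X_U)+\mathbb E\log\frac{h_\zeta}{g_\zeta}(X_\zeta).$$
We bound these terms in turn.

- By data processing, the entropy difference is at most $H(Z\mid X_\zeta)-H(Z\mid X_1)$. This equals $H(X_\zeta\mid Z)-H(X_1\mid Z)$, because $X_1$ and $X_\zeta$ have the same law.
- Symmetry of $Q$ gives $\sum_x\pi(x)g_t(x)^2=\kappa\,\mathbb P(\zeta=2t-1)$. Hence $\mathbb E[(g_U/h_U)(X_U)]\le1$, and the third term is nonpositive by Jensen's inequality.
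- Since $h_t\le1/t$, the last term is at most $H(\zeta\mid X_\zeta)-\mathbb E\log\zeta$.

By (6), $\sum_ttD_t\le3+\Gamma$.

To pass from $D_t$ to $F_t$, write $F_t=\sum_eQ\,(e_1+e_2+e_3)^2$, where
$$\begin{aligned}
e_1&=\sqrt{v_t(x)h_{t+1}(y)}-\sqrt{v_{t+1}(y)h_t(x)},\\
e_2&=\sqrt{h_t(x)}\,\big(\sqrt{v_{t+1}(y)}-\sqrt{v_t(y)}\big),\\
e_3&=\sqrt{v_t(y)}\,\big(\sqrt{h_t(x)}-\sqrt{h_{t+1}(x)}\big).
\end{aligned}$$
We have $\sum_eQe_1^2=D_t$ and $\sum_eQe_3^2\le\mu_{t+1}/t^2$. Since $Mh_t\le2h_t$, the sum $\sum_eQe_2^2$ is at most $4/\delta$ times its diagonal part. On the diagonal, $e_2=-e_1-e_3$. Thus $F_t\lesssim D_t+\mu_{t+1}/t^2$, which proves (15).

We also need one consequence. Write $v=v_t$, $\omega=\omega_{t+1}$ and $\underline\omega=\min\{\omega(x),\omega(y)\}$. The triangle inequality gives
$$\underline\omega\,|\nabla\sqrt v|\le\big|\sqrt{v(x)\omega(y)}-\sqrt{v(y)\omega(x)}\big|+\sqrt{v(y)}\,|\nabla\omega|.$$
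Squaring and using (13) and (15), we obtain
$$\sum_t\sum_eQ\,\underline\omega_{t+1}^{\,2}\,(\nabla\sqrt{v_t})^2\lesssim\Gamma. \tag{16}$$

### Step 3: The distribution moves slowly

We claim that
$$\sum_t\langle\omega_{t+1}|v_{t+1}-v_t|\rangle\lesssim\sqrt\Gamma. \tag{17}$$

For $t\ge2$, let $Y_t=(v_t-v_{t-1})/v_t$, with $Y_t=0$ where $v_t=0$. By (9), $|Y_t|\le2/\delta$, the identity $v_tY_t=v_t-v_{t-1}$ holds everywhere, and
$$M(v_tY_t)=v_{t+1}Y_{t+1}.$$
Set
$$\alpha_t=\langle v_th_tY_t^2\rangle,\qquad\beta_t=\langle v_tKY_t^2\rangle,\qquad A=\sum_{t\ge2}t^2\alpha_t<\infty.$$
By Cauchy–Schwarz and (11), the left side of (17) is at most $\sqrt A$. It suffices to show that $A\lesssim\Gamma$.

Expanding the square and using (10),
$$G_t:=\sum_eJ_t\big(Y_t(x)-Y_{t+1}(y)\big)^2=\alpha_t-\beta_t/t-\alpha_{t+1}.$$
Multiplying by $t^3$ and summing by parts gives
$$\sum_{t\ge2}\big(t^3G_t+t^2\beta_t\big)\le3A. \tag{18}$$

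On the other hand, $\alpha_{t+1}=\langle h_{t+1}Y_{t+1}(Mv_t-v_t)\rangle$, so
$$\alpha_{t+1}=-\sum_eJ_t\,\nabla Y_{t+1}+\langle v_tY_{t+1}(Mh_{t+1}-h_{t+1})\rangle.$$
In the first term, $J_t(x,y)$ can be replaced by $\frac12(J_t(x,y)-J_t(y,x))$. Cauchy–Schwarz and (12) then bound it by
$$\Big(F_t\sum_eJ_t(\nabla Y_{t+1})^2\Big)^{1/2}\lesssim\sqrt{F_tG_t}.$$
By (9) and (10), the second term is $\lesssim t^{-1}\langle v_{t+1}|Y_{t+1}|(h_{t+1}+K)\rangle$.

Multiply by $(t+1)^2$ and sum over $t\ge2$. Using (11), (15) and (18),
$$A-4\alpha_2\lesssim\Big(\sum_ttF_t\Big)^{1/2}\Big(\sum_{t\ge2}t^3G_t\Big)^{1/2}+\sqrt A+\Big(\sum_{t\ge2}t^2\beta_t\Big)^{1/2}\lesssim\sqrt{\Gamma A}.$$
Since $\alpha_2\lesssim1$, we get $A\lesssim\Gamma$. This proves (17).

### Step 4: Bounding the collected weight

Fix $z$ and $t$. Write $a=a(z,t+1)$, $v=v_t$, $\chi=\chi_{t+1}$ and $\omega=\omega_{t+1}$. Let
$$\psi=2\varphi_a-\varphi_a^2/2\in[0,3/2].$$
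Then $\nabla\psi=(2-\varphi_a(x))\nabla\varphi_a+\frac12(\nabla\varphi_a)^2$ and $|\nabla\psi|\le2|\nabla\varphi_a|$. Since $V\ge0$, equation (7) gives, for $x\in S_a$,
$$V(x)+\tfrac18\sum_yP(x,y)(\nabla\psi)^2\le\sum_yP(x,y)\nabla\psi.$$
Multiply by $\pi(x)v(x)\chi(x)^2$, which vanishes outside $S_a$, and sum over $x$. Off the diagonal $\pi(x)P(x,y)=Q(x,y)$, so
$$\sum_x\pi v\chi^2V+\tfrac18\sum_{x,y}Q\,v(x)\chi(x)^2(\nabla\psi)^2\le I_1+I_2, \tag{19}$$
where
$$I_1=\sum_{x,y}Q\,v(x)\nabla(\chi^2\psi),\qquad I_2=-\sum_{x,y}Q\,v(x)\psi(y)\nabla(\chi^2).$$

By symmetry and the identity $Pv_t=v_{t+1}+Kv_t$,
$$I_1=\sum_x\pi\chi^2\psi\,(v_t-v_{t+1}-Kv_t)\le\tfrac32\sum_x\pi\omega\,|v_{t+1}-v_t|.$$
By (17), the sum of these bounds over $z$ and $t$ is $\lesssim\sqrt\Gamma$.

For $I_2$, symmetrize in $x$ and $y$ and use
$$|v(x)\psi(y)-v(y)\psi(x)|\le\tfrac32|\nabla v|+\min\{v(x),v(y)\}\,|\nabla\psi|.$$
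This gives
$$I_2\le\tfrac34\sum_{x,y}Q\,|\nabla v|\,|\nabla\chi|\,\big(\chi(x)+\chi(y)\big)+\sum_{x,y}Q\,v(x)\chi(x)|\nabla\psi|\,|\nabla\chi|.$$
The last sum is at most
$$\tfrac18\sum_{x,y}Q\,v(x)\chi(x)^2(\nabla\psi)^2+2\sum_{x,y}Q\,v(x)(\nabla\chi)^2.$$
Its first part cancels in (19). Its second part sums over $z$ and $t$ to $2\mathcal E(\chi)$.

For the remaining sum, use
$$\chi(x)+\chi(y)\le2\underline\omega+|\nabla\chi|,\qquad|\nabla v|=|\nabla\sqrt v|\,\big(\sqrt{v(x)}+\sqrt{v(y)}\big)\le v(x)+v(y).$$
By Cauchy–Schwarz and (16), its total over $z$ and $t$ is $\lesssim\sqrt{\Gamma\,\mathcal E(\chi)}+\mathcal E(\chi)$.

Combining these estimates with (13) gives
$$\sum_t\langle v_t\chi_{t+1}^2V\rangle\lesssim\sqrt\Gamma.$$
Together with (14), this proves the lemma. ∎

## Appendix D. Proof of Theorem 2: From Policies to Epochs

Fix $R\ge2/\delta$, so that $\kappa\le1/2$. Suppose that some policy has $c<\delta\kappa/8$. We show that this forces $R\lesssim\sqrt\Lambda$.

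**Constructing an epoch.** Fix a horizon $T$. Fix the policy's seed at a value that does not increase the expected number of collisions in slots $1,\dots,T$.

Whenever $X_{t-1}=X_t=x$, mark slot $t$ independently with probability $K(x)/P(x,x)$. Then
$$\mathbb P(t\text{ is marked},\ X_t=x)=\pi(x)K(x).$$
Let $T_1<T_2<\cdots$ be the marked slots. Epoch $j$ consists of slots $T_j,\dots,T_{j+1}-1$, and its last state equals $X_{T_{j+1}}$. Let $Z_j$ consist of $T_1,\dots,T_j$ and all feedback from slots before $T_j$.

Define a random triple $(Z,\text{path},Z')$ by
$$\mathbb E f(Z,\text{path},Z')=\frac1{\kappa T}\,\mathbb E\sum_{j:\,T_j\le T}f(Z_j,\text{epoch }j,Z_{j+1}).$$
This is a probability law because the expected number of marks up to $T$ is $\kappa T$. By the Markov property, the path is an epoch with label $Z$, as defined in Section IV. We index it as $X_1,\dots,X_\zeta$.

Let $a(z,t)$ be the policy's action after history $z$ followed by $t-1$ successes. This timetable fails exactly when the policy collides during the epoch. The expected number of collisions in the epoch is at most
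$$\frac1{\kappa T}\Big(\sum_{t\le T}\mathbb EC_t+\max_x\mathbb E_x\zeta\Big).$$
We can therefore choose $T$ so that this number is at most $\delta/8$ and $\log n\le\kappa T$. It remains to bound the right side of (6).

**A bound in terms of $n$.** The entropy difference in (6) is at most $\log n$. By the spectral theorem for $M$,
$$p(t):=\mathbb P(\zeta=t)=\frac1\kappa\sum_x\pi(x)K(x)(M^{t-1}K)(x)=\sum_{i=1}^nb_i\lambda_i^{t-1},$$
where $b_i\ge0$ and $|\lambda_i|<1$. Moreover,
$$\sum_i\frac{b_i}{1-\lambda_i^2}=\sum_tp(2t-1)\le1.$$
For $0\le\theta<1$, splitting the sum at $t=1/(1-\theta)$ shows that $\sum_t\theta^{t-1}/\sqrt t\le3/\sqrt{1-\theta}$. Take $\theta=|\lambda_i|^{1/2}$, for which $1-\theta\ge(1-\lambda_i^2)/4$. Then
$$\sum_t\sqrt{p(t)/t}\le6\sum_i\sqrt{\frac{b_i}{1-\lambda_i^2}}\le6\sqrt n.$$
By Jensen's inequality,
$$H(\zeta)-\mathbb E\log\zeta\le2\log\sum_t\sqrt{p(t)/t}\le\log(36n).$$
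So $\Gamma=\log(36n^2)$ is admissible.

**A bound in terms of $m$.** Let $\xi_j\in[0,\log n]$ be the entropy of the conditional law of $X_{T_j}$ given the realized $Z_j$. Each of $Z_j$ and $Z_{j+1}$ determines $j$ and the event $\{T_j\le T\}$. Hence, by telescoping,
$$H(X_\zeta\mid Z')-H(X_1\mid Z)=\frac1{\kappa T}\,\mathbb E\sum_{j:\,T_j\le T}(\xi_{j+1}-\xi_j)\le\frac{\log n}{\kappa T}\le1.$$
Since $Z$ is a function of $Z'$, we also have $H(X_\zeta\mid Z)\le H(X_\zeta\mid Z')+H(Z'\mid Z)$.

Given $Z$, the label $Z'$ is determined by $\zeta$ and the epoch's feedback. We bound its entropy by the cross-entropy with a reference law. Under that law, the length is geometric with parameter $\kappa$. The symbols are independent, with probability $1-\kappa$ for an ACK and $\kappa/m$ for each other symbol.

We have $\mathbb E\zeta=\sum_t\langle v_t\rangle=1/\kappa$, at most one expected collision, and $-\log(1-\kappa)\le2\kappa$. Therefore
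$$H(Z'\mid Z)\le2\log(m/\kappa)+4,\qquad H(\zeta)\le\log(1/\kappa)+2.$$
So $\Gamma=3\log(mR/s)+7$ is also admissible.

**Conclusion.** Lemma 1 now gives $R\lesssim\sqrt{\Lambda+\log R}$. Since $\Lambda\ge\log2$, this implies $R\le C''_\delta\sqrt\Lambda$ for a constant $C''_\delta$.

Choose $R=\max\{2/\delta,\,2C''_\delta\sqrt\Lambda\}$. Then the supposition $c<\delta\kappa/8$ is impossible, so $c\ge\delta s/(8R)$. This is (5). ∎

## Appendix E. Proof of Theorem 3: Tightness

**The instance.** Let $\Omega=\{0,1\}^D$, $n=2^D$, $\varepsilon=n^{-2}$ and $w=\lceil\sqrt D\rceil+1$. Take $D$ large enough that $2w\le D/8$. In each slot, with probability $\varepsilon$, the PU flips a uniformly chosen coordinate. Write $|x-z|$ for Hamming distance and $\bar z$ for the complement of $z$. There are two kinds of channels.

- The *point channel* $y\in\Omega$ is free exactly when $x=y$.
- The *shell channel* $(z,r,y)$ is free exactly when $\big||x-z|-r\big|\le w$ and $x\ne y$. Here $z,y\in\Omega$, and $r$ is an integer in $[-w,\,D/8+w]$.

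Thus $N\ge n$, $\log N=O(D)$, and the occupancy vector determines $x$.

**Persistent policies.** While a shell channel is free, $|X_t-z|\le D/4$. The distance then has drift
$$\varepsilon\big(1-2|X_t-z|/D\big)\ge\varepsilon/2.$$
Optional stopping gives $\mathbb E_x\tau_a\le1+(4w+2)/\varepsilon\le5w/\varepsilon$ for every $x$. The final bound also holds for point channels and for idling. By (4),
$$s\ge\varepsilon/(5w).$$
In particular, $\log(2/s)=O(D)$.

**Tracking.** Suppose that $X_0=z$. Put
$$\lambda=1-2\varepsilon/D,\qquad \bar r_t=\tfrac D2(1-\lambda^t),\qquad T_0=\lfloor D/(8\varepsilon)\rfloor.$$
For $t\le T_0$, we have $\bar r_t\le D/8$ and $\lambda^t\ge3/4$. The process $\lambda^{-t}(|X_t-z|-\bar r_t)$ is a martingale whose variance at time $T_0$ is at most $\frac{16}9\varepsilon T_0\le2D/9$. By Kolmogorov's inequality, the timetable $(z,\lfloor\bar r_t\rfloor,\bar z)$ avoids collisions for $T_0$ slots with probability at least $7/9$.

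Under state feedback, use this timetable with $z=\hat X$ and $t=\min\{\Delta,T_0\}$. This gives $c=O(\varepsilon/D)$.

**Using ACKs alone.** A cycle starts after a success on a point channel $z$ and has three phases.

1. Follow the timetable until a collision or for $T_0$ slots. Let $r$ be the last radius used. In that slot, the PU's distance from $z$ is within $w+2\le2w$ of $r$.
2. Probe $(z,r-w,\bar z)$. Put $r'=r-w$ on a success and $r'=r+w$ otherwise. Probe $(z,r',y)$ for each $y$ in turn, stopping at the first collision. Let $\hat y$ be the last value tried.
3. Probe the point channel $\hat y$. If it collides, probe independent uniform point channels until one succeeds.

The first cycle is reached by the same uniform probing.

Phases 1 and 2 cause at most three collisions. If the PU does not move during the $n+2$ slots after phase 1, then $\hat y$ is its state and phase 3 succeeds immediately. The PU moves in those slots with probability at most $(n+2)\varepsilon$. Each uniform probe succeeds with probability $1/n$, regardless of the PU's path. So phase 3 causes at most $(n+2)\varepsilon n\le2$ expected collisions.

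Every cycle thus has at most five expected collisions and expected length at least $7T_0/9$. By the Markov renewal-reward theorem, $c=O(\varepsilon/D)$. Hence
$$s/c=\Omega(D/w)=\Omega(\sqrt{\log N}).\qquad∎$$

## Appendix F. Proof of Theorem 4: Limited Feedback

(i) After a collision, the indices of the $d$ named actions sum to at least one. We may assume these actions use $L$ channels, since any other action has $S_a=\emptyset$ and is dominated. Algorithm 1 therefore chooses an action whose conditional expected index is at least $1/d$. Equation (8) gives $c\le ds$, and Theorem 2 completes the bound.

(ii) The policy alternates a sweep with a run. A sweep probes channels in increasing order, starting from channel 1. On a collision at channel $i$, it records a band starting at $i$ and continues from $i+B$. It stops after $k$ collisions or at the end of the spectrum. The SU then picks an action that maximizes $W_a$ at the recorded state, or any action if the record is invalid. It keeps this action until a collision.

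Each cycle has at most $k+1$ collisions. A sweep lasts at most $N$ slots, so with conditional probability at least $1/2$ the PU does not move during it. In that case the record is correct.

Credit to each cycle the weight $V(X_t)$ of every slot from the last slot of its sweep up to, but excluding, its final collision. By (2) and (3), this credit has conditional expectation at least $1/2$. The credited intervals are disjoint and $V\ge0$. The last cycle begun by time $T$ earns expected credit at most one after $T$.

The expected number of cycles begun by time $T$ is therefore at most $2(sT+1)$, so $c\le2(k+1)s$. Finally, apply Theorem 2 with $\delta=1/2$ and $n\le N^k$. ∎
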